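# When Are Extra Neurons Necessary for Learning ReLU Networks from Gaussian Inputs?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a two-layer ReLU teacher can be learned from Gaussian inputs, in polynomial time, by a student of the same width. We prove that it cannot unless NP = RP. This holds with noiseless labels, for teachers whose $k$ neurons are nearly orthonormal and have unit output weights, and for a loss target that is an absolute constant. We then locate the width at which these teachers become learnable. It is exactly $k+1$ for students with biases and exactly $k+2$ for bias-free students. For bias-free students with positive output weights, width $2k$ suffices, while width $(2-\delta)k$ is NP-hard for every $\delta>0$. All three thresholds come from one fact: the odd part of a two-layer bias-free ReLU network is linear. The even part reveals every neuron up to sign, and the linear part can hide an NP-hard problem in the signs.

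## 1 Introduction

Training a small neural network is NP-hard when an adversary chooses the dataset (Blum & Rivest, 1992). Much of learning theory therefore assumes Gaussian inputs and labels produced by a teacher network. This assumption can make an NP-hard training problem tractable (Brutzkus & Globerson, 2017). Even with Gaussian inputs, however, gradient descent often fails when the student is exactly as wide as the teacher, and extra neurons help (Safran & Shamir, 2018). This leaves a basic question open. Can some other efficient algorithm learn every sum of $k$ ReLUs *properly*, that is, with $k$ neurons? If not, how many extra neurons are needed?

Our starting point is the observation of Zhang, Saxe & Latham (2025) that a two-layer bias-free ReLU network is a linear function plus an even function. They used it to identify regimes in which ReLU networks behave like linear networks. We use it to build hard instances. Reversing a neuron leaves the even part unchanged, so all information about the $k$ orientations is contained in one vector. We can therefore write down a teacher's function exactly without knowing its orientations. We prove that any accurate student with too few neurons has to reveal them, at least in part.

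For nearly orthonormal teachers, the outcome is as follows.

| Student | NP-hard up to width | Polynomial time at width |
|---|---|---|
| General | $k$ | $k+1$ |
| Bias-free | $k+1$ | $k+2$ |
| Bias-free, positive output weights | $(2-\delta)k$ | $2k$ |

The paper is organized as follows:

- Section 3 gives the polynomial-time algorithms, which mostly follow known methods, and shows that a sufficiently large constant loss is attainable at width $k$.
- Section 4 proves our main result, the three lower bounds, at a small constant loss. It also gives a nearly tight exponential lower bound on the running time.
- Section 5 discusses the role of the biases and the limits of the result.

### 1.1 Related Work

Diakonikolas, Kane, Kontonis & Zarifis (2020) gave a proper learner for positive combinations of $k$ ReLUs under Gaussian inputs. It runs in time $\mathrm{poly}(d,k,1/\epsilon)+(k/\epsilon)^{O(k^2)}$, and they left open whether polynomial dependence on $k$ is possible. Diakonikolas & Kane (2020) reached quasi-polynomial time with hypotheses that are not limited to $k$ neurons. Our Theorem 4 answers the question negatively for proper learners. Under the exponential time hypothesis, it also rules out quasi-polynomial time for them.

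Zhong et al. (2017) and Bakshi, Jayaram & Woodruff (2019) recover the teacher when its weight vectors are linearly independent and well conditioned. Awasthi, Tang & Vijayaraghavan (2021) allow dependent weights under a tensor rank condition, and Chen, Klivans & Meka (2021) handle arbitrary teachers using queries. These last two works absorb a leftover linear function into extra neurons. Our Theorem 3 follows their route, and Theorem 4 shows that extra neurons cannot be avoided.

Known lower bounds for one hidden layer and Gaussian inputs either restrict the algorithm to correlational statistical queries (Goel et al., 2020; Diakonikolas et al., 2020), or use label noise and cryptographic assumptions (Li, Zadik & Zampetakis, 2024). They apply to improper learners, but rely on cancellations between output weights of both signs. Our bound restricts the student's width instead. It assumes only NP ≠ RP and holds for noiseless positive teachers, even with queries.

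NP-hardness results for training two-layer ReLU networks encode the hard instance in a finite dataset (Bakshi et al., 2019; Goel et al., 2021). Lee (2026) considers neuron minimization with two hidden layers. We know of no earlier NP-hardness result for learning one hidden layer from Gaussian inputs.

## 2 Preliminaries

**Notations**: We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\bar w=w/\|w\|$. Distances to a set in the $\ell_2$ and $\ell_1$ norms are $\mathrm{dist}$ and $\mathrm{dist}_1$. The expectation over $x\sim\mathcal N(0,I_d)$ is $\langle\cdot\rangle$. The letter $C$ is an absolute constant that may change between lines.

### 2.1 Teachers and Students

With $\sigma(z)=\max(z,0)$, a teacher is a function
$$f(x)=\sum_{i=1}^k\sigma(w_i^\top x),\qquad w_i\in\mathbb R^d.$$

**Condition 1.** The teacher is nearly orthonormal with parameter $\eta$:

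1. $\sum_i w_iw_i^\top\preceq I$;
2. $\|w_i\|^2\ge1-\eta$ for every $i$.

**Remark 2.** Condition 1 gives $\sum_{l\ne i}(\bar w_l^\top\bar w_i)^2\le\eta/(1-\eta)$. For $\eta=0$, it describes the orthonormal teachers of Safran & Shamir (2018).

A *general student* of width $n$ is a function
$$g(x)=b_0+\sum_{j=1}^n a_j\,\sigma(u_j^\top x+b_j),\qquad \|u_j\|=1,\quad a_j\ne0 .$$
It is *bias-free* if $b_0=\dots=b_n=0$. It is *positive* if it is bias-free and every $a_j>0$. Its loss is $\mathcal L(g)=\langle(g-f)^2\rangle$.

A learner is a randomized algorithm that receives $k$ and examples $(x,f(x))$. It must reach its loss target with probability at least $2/3$. As usual, inputs are given to polynomially many bits, and the learner outputs rational weights, which need not be normalized.

### 2.2 Hermite Moments

Let $T_m(g)=\langle g(x)\,\mathrm{He}_m(x)\rangle$, where $\mathrm{He}_m$ is the Hermite tensor of order $m$. Parseval's identity gives
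$$\mathcal L(g)=\sum_{m\ge0}\frac{\|T_m(g)-T_m(f)\|^2}{m!}.\tag{1}$$
For $m\ge1$, Gaussian integration by parts gives
$$T_m(g)=\sum_j a_j\,h_m(b_j)\,u_j^{\otimes m},\tag{2}$$
where $h_1$ is the standard normal distribution function and $h_{m+1}=h_m'$. In terms of the normal density $\phi$,
$$h_2=\phi,\quad h_3=-b\phi,\quad h_4=(b^2-1)\phi,\quad h_5=(3b-b^3)\phi,\quad h_6(0)=3\phi(0).$$

## 3 Learning with Extra Neurons

Since $\sigma(z)=(|z|+z)/2$, every teacher has the form
$$f(x)=\frac12\sum_{i=1}^k|w_i^\top x|+\frac12\beta^\top x,\qquad \beta=\sum_{i=1}^k w_i .\tag{3}$$
This is the decomposition in Theorem 1 of Zhang et al. (2025). Under Condition 1, the even part determines vectors $v_i=\pm w_i$, and tensor methods find them. To obtain the teacher's own weights, one must then solve
$$\sum_{i=1}^k s_iv_i=\beta,\qquad s\in\{\pm1\}^k .\tag{4}$$

Extra neurons let a student bypass Equation (4). One neuron with a large bias, or two bias-free neurons with opposite output weights, can supply any linear function. A positive student can place neurons at both $v_i$ and $-v_i$, which relaxes $s_i\in\{\pm1\}$ to $s_i\in[-1,1]$.

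**Theorem 3.** *Let the teacher satisfy Condition 1 with $\eta\le1/10$, and let $\epsilon\in(0,1)$. Each of the following can be learned in time $\mathrm{poly}(d,k,1/\epsilon)$:*

1. *a general student of width at most $k+1$ with loss at most $\epsilon^2$;*
2. *a bias-free student of width at most $k+2$ with loss at most $\epsilon^2$;*
3. *a positive student of width at most $2k$ with loss at most $\epsilon^2$;*
4. *a positive student of width at most $k$ with loss at most $C$.*

*A positive student of width $k$ with loss at most $\epsilon^2$ can be learned in time $2^k\,\mathrm{poly}(d,k,1/\epsilon)$. If $\eta\le1/(2k)$, it can be learned in polynomial time.*

The proof is in Appendix C.

## 4 Learning with Fewer Neurons

We now show that narrower students cannot bypass Equation (4).

**Theorem 4.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Fix $\theta\in(0,1)$, and let $\eta$ be either a positive constant or $k^{-\theta}$. Unless NP = RP, no polynomial-time learner reaches loss at most $c$ on all teachers that satisfy Condition 1 with $d=k$, if it must output*

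1. *a general student of width at most $k$, or*
2. *a bias-free student of width at most $k+1$, or*
3. *a positive student of width at most $(2-\delta)k$.*

*This remains true if the learner is given $\beta$ and every $w_i$ up to sign, and so can evaluate $f$ anywhere. For constant $\eta$, the randomized exponential time hypothesis implies that no such learner runs in time $2^{O(k^\theta)}$.*

The hardness of solving Equation (4) exactly would not be enough. A positive student may relax all but a small fraction of the signs. Any student may also tilt its neurons slightly, and $k$ small tilts can add up to a large linear term. Section 4.1 handles the first difficulty and Section 4.2 the second.

### 4.1 A Hard Sign Problem

The real solutions of Equation (4) form an affine subspace. We show that it is hard to approach such a subspace with even a small fraction of the coordinates equal to $\pm1$.

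**Lemma 5.** *For every $\kappa\in(0,1)$ there are $\gamma>0$ and an algorithm with the following property. Given a 3-CNF formula of size $S$ and an integer $N\ge1$, it outputs in time $\mathrm{poly}(S,N)$ a nonempty rational affine subspace $\mathcal A\subseteq\mathbb R^k$. Here $k=Nk_0$, where $k_0\le S^{1+o(1)}$ does not depend on $N$. Moreover:*

1. *$\mathrm{dist}(0,\mathcal A)\le\sqrt k$, and the coordinates split into groups of size $N$ on which every point of $\mathcal A$ is constant.*
2. *If the formula is satisfiable, $\mathcal A$ contains a point of $\{\pm1\}^k$.*
3. *Otherwise, $\mathrm{dist}_1(s,\mathcal A)>\gamma k$ for every $s\in[-1,1]^k$ with at least $\kappa k$ coordinates in $\{\pm1\}$.*

The proof, in Appendix D, is a reduction from Label Cover.

### 4.2 From Signs to Networks

Write $\mathcal A=\{z:Pz=\beta\}$, where $P$ is the orthogonal projector whose kernel is parallel to $\mathcal A$. Both $P$ and $\beta$ are rational and computable in polynomial time. With $e_i$ the standard basis, define
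$$v_i=Pe_i,\qquad f(x)=\frac12\sum_{i=1}^k|v_i^\top x|+\frac12\beta^\top x.\tag{5}$$
We have $\sum_iv_iv_i^\top=P\preceq I$. Vectors in $\ker P$ are constant on groups of size $N$, so
$$1-\|v_i\|^2=\max\{z_i^2:\ z\in\ker P,\ \|z\|\le1\}\le1/N .$$
If $s\in\mathcal A\cap\{\pm1\}^k$, then Equation (3) gives $f(x)=\sum_i\sigma(s_iv_i^\top x)$. A satisfiable formula thus yields a teacher that satisfies Condition 1 with $\eta=1/N$. We can evaluate this teacher without knowing $s$.

To read signs from a student, assign each neuron $u_j$ to its coordinate of largest magnitude, breaking ties by the smallest index. Call $s\in[-1,1]^k$ *consistent* with the student if

- $s_i$ is the sign of $(u_j)_i$ whenever $u_j$ is the only neuron assigned to $i$, and
- $s_i=1$ whenever no neuron is assigned to $i$.

At most $n/2$ coordinates receive two or more neurons. Consistency therefore fixes at least $k-n/2$ coordinates to $\pm1$.

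**Proposition 6.** *There are absolute constants $\epsilon_0,C>0$ such that the following holds when $\epsilon$ and $1/N$ are at most $\epsilon_0$. Let $g$ have loss at most $\epsilon^2$ against the function in Equation (5). Suppose $g$ is positive of any width, general of width at most $k$, or bias-free of width at most $k+1$. Then some $s$ consistent with $g$ satisfies*
$$\mathrm{dist}_1(s,\mathcal A)\le Ck\sqrt{\epsilon+1/N}.$$

The proof is in Appendix E. For positive students, the main step is a quartic test polynomial of bounded norm that controls the combined tilt of all neurons in a given direction. This is what allows a loss target independent of $k$.

*Proof of Theorem 4.* We may assume $\delta\le1/2$ and $k\ge2$, so that all three widths are at most $(2-\delta)k$. Apply Lemma 5 with $\kappa=\delta/2$. Choose $\epsilon\le\epsilon_0$ with $C\sqrt{2\epsilon}\le\gamma$, and set $c=\epsilon^2$.

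Take $N\ge1/\epsilon$ large enough that $1/N\le\eta$. For constant $\eta$, a constant $N$ suffices. For $\eta=k^{-\theta}$, it suffices that $N\ge k_0^{\theta/(1-\theta)}$, which is polynomial in $S$.

Run the learner on the function in Equation (5). Reject if it exceeds its time bound or the permitted width. Otherwise minimize $\mathrm{dist}_1(s,\mathcal A)$ over all $s$ consistent with its output. This is a linear program. Accept if the minimum is at most $\gamma k$.

If the formula is satisfiable, the target is a valid teacher. By Proposition 6, we accept whenever the learner succeeds. If the formula is unsatisfiable, every consistent $s$ has at least $\delta k/2$ coordinates in $\{\pm1\}$, so we reject by Lemma 5. A polynomial-time learner therefore puts 3-SAT in RP.

For constant $\eta$ we have $k\le S^{1+o(1)}$. A learner running in time $2^{O(k^\theta)}$ would then decide 3-SAT in randomized time $2^{S^{\theta+o(1)}}$. By the sparsification lemma (Impagliazzo, Paturi & Zane, 2001), this contradicts the randomized exponential time hypothesis. ∎

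The function in Equation (5) is itself a bias-free network of width at most $k+2$. Lemma 5 and Proposition 6 thus also give a deterministic statement about compression.

**Corollary 7.** *Given $k$ and the weights of a bias-free network of width at most $k+2$, it is NP-hard to distinguish two cases: the network equals a positive network of width $k$, or every student listed in Theorem 4 has loss greater than $c$ against it.*

## 5 Discussion

### 5.1 The Cost of Removing Biases

Zhang et al. (2025) showed that removing biases limits what a network can express. Our results show that it also has a computational cost on targets that remain expressible. The student of width $k+1$ in Theorem 3 has positive weights $a_j$ and uses only two nonzero biases. If we keep positive weights and remove the biases, the number of extra neurons required grows from one to almost $k$.

Positive students are exactly the model of Safran & Shamir (2018), whose experiments on small orthonormal teachers succeeded with two extra neurons. Unless NP = RP, no efficient algorithm can extend that behavior to all nearly orthonormal teachers.

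### 5.2 Sharpness and Limitations

Theorems 3 and 4 nearly match in three respects besides width. For students of width $k$:

- a large constant loss is easy and a small constant loss is hard;
- $\eta\le1/(2k)$ is easy and $\eta=k^{-\theta}$ is hard for every $\theta<1$;
- time $2^k\,\mathrm{poly}(k)$ suffices, and for constant $\eta$ time $2^{O(k^\theta)}$ does not.

The loss is measured with teacher neurons of norm about one. The labels have variance of order $k$, so the hard relative loss is of order $1/k$. Item 4 of Theorem 3 shows that this scale cannot be improved for these teachers. The threshold for positive students is determined only up to $o(k)$. The hard teachers are worst-case instances, and we make no claim about random teachers or about improper learning.

## A Additional Related Work

**Sign Ambiguity.** The fact that reversing a ReLU changes a network only by a linear function is well known in parameter recovery (Martinelli et al., 2024). Extraction attacks sometimes resort to exhaustive search over the signs (Carlini et al., 2020). Our contribution is to show that this search is hard in a form robust enough to survive approximation and extra neurons.

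**Loss Landscapes.** Reversed neurons appear in the spurious minima studied by Arjevani & Field (2022) and Huang et al. (2026). Zimmermann et al. (2026) study how a linear skip connection affects spurious minima. The common shift in item 4 of Theorem 3 is modeled on the constant-loss minima of Arjevani & Field.

**Proof Techniques.** Hardness that disappears when the hypothesis class is enlarged goes back to Pitt & Valiant (1988). Lemma 5 combines the linear encoding of Label Cover (Arora et al., 1997) with the long code (Bellare et al., 1998). Identifying neurons from the span of their tensor squares, as in Lemma 11, is an idea of Fornasier et al. (2021).

## B Useful Lemmas

### B.1 Cited Results

A Label Cover instance is a bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(a,b)$. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(a))=\ell(b)$.

**Lemma 8** (Moshkovitz & Raz, 2010). *For every $\lambda>0$ there are $q$ and a polynomial-time reduction from 3-CNF formulas of size $S$ to Label Cover instances with at most $S^{1+o(1)}$ edges. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a fraction $\lambda$ of the edges.*

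The next lemma is a special case of the robust form of Jennrich's algorithm.

**Lemma 9** (Bhaskara et al., 2014). *Let $T=\sum_{i\le k}\lambda_iy_i^{\otimes3}$ with $\lambda_i\in[1/2,1]$, where the unit vectors $y_i\in\mathbb R^D$ have a Gram matrix with spectrum in $[1/2,2]$. Given $T$ to entrywise accuracy $1/\mathrm{poly}(D,1/\zeta)$, a randomized algorithm running in time $\mathrm{poly}(D,1/\zeta)$ returns all $k$ terms to accuracy $\zeta$ with probability at least $0.9$.*

### B.2 Tensor Powers of Nearly Orthonormal Vectors

**Lemma 10.** *There are absolute constants $\xi,r\in(0,1/4)$ such that the following holds. Let $y_1,\dots,y_k$ be unit vectors with $\sum_ly_ly_l^\top\preceq(1+\xi)I$. Let $2\le m\le5$ and $\mathcal S=\mathrm{span}\{y_l^{\otimes m}\}$.*

1. *The Gram matrix of the $y_l^{\otimes m}$ has spectrum in $[1-\xi,1+\xi]$.*
2. *If unit vectors $u,u'$ are within distance $r$ of the same $y_i$, then $X=u^{\otimes m}-u'^{\otimes m}$ satisfies $\mathrm{dist}(X,\mathcal S)\ge\frac12\|X\|\ge\frac12\|u-u'\|$.*
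3. *Every unit vector $u$ satisfies $\min_{i,\pm}\|u\pm y_i\|\le C\,\mathrm{dist}(u^{\otimes m},\mathcal S)$.*

*Proof.* The hypothesis gives $\sum_{l\ne i}(y_l^\top y_i)^2\le\xi$. Item 1 follows from Gershgorin's theorem.

For item 2, we have $\|X\|^2=2-2(u^\top u')^m\ge\|u-u'\|^2$. For $l\ne i$, both $|u^\top y_l|$ and $|u'^\top y_l|$ are at most $r+\sqrt\xi$, so
$$|(u^\top y_l)^m-(u'^\top y_l)^m|\le m(r+\sqrt\xi)\,|(u-u')^\top y_l| .$$
Since $u-u'$ is orthogonal to $u+u'$,
$$|(u^\top y_i)^m-(u'^\top y_i)^m|\le m\left|(u-u')^\top\Big(y_i-\frac{u+u'}2\Big)\right|\le mr\|u-u'\|.$$
Summing squares and using item 1, the projection of $X$ onto $\mathcal S$ has norm at most $C(r+\sqrt\xi)\|X\|$. Take $r$ small and $\xi=r^2/8$.

For item 3, let $t=\mathrm{dist}(u^{\otimes m},\mathcal S)$. The claim is trivial if $t>r/2$. Otherwise, item 1 gives
$$(1-\xi)(1-t^2)\le\sum_l(u^\top y_l)^{2m}\le(1+\xi)\max_l(u^\top y_l)^2 .$$
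Hence $\min_{i,\pm}\|u\pm y_i\|^2\le4\xi+2t^2\le r^2$. Apply item 2 to $\pm u$ and $y_i$. ∎

## C Learning with Extra Neurons

*Proof of Theorem 3.* The entries of $f(x)\mathrm{He}_1(x)$ and $f(x)\mathrm{He}_6(x)$ have variance at most $Ck^2$. Sample averages therefore give $\beta=2T_1(f)$ and
$$\frac{T_6(f)}{3\phi(0)}=\sum_i\|w_i\|\,(\bar w_i^{\otimes2})^{\otimes3}$$
to any inverse polynomial accuracy. Lemma 9 applies by Remark 2. Two partial traces turn each recovered term into an estimate of $\|w_i\|\bar w_i\bar w_i^\top$, whose top eigenpair gives $\pm w_i$.

In time $\mathrm{poly}(d,k,1/\zeta)$, we thus obtain $v_i$ within $\zeta$ of $\pm w_i$ and $\hat\beta$ within $\zeta$ of $\beta$. We take $\zeta$ to be $\epsilon$ divided by a sufficiently large polynomial in $d$ and $k$.

*Items 1 and 2.* Let $p=(\hat\beta-\sum_iv_i)/2$. By Equation (3), the function $\sum_i\sigma(v_i^\top x)+p^\top x$ is within $(k+1)\zeta$ of $f$ in $L^2$. For item 2, write $p^\top x=\sigma(p^\top x)-\sigma(-p^\top x)$. For item 1, replace $p^\top x$ by $\sigma(p^\top x+B)-B$. The mean squared error of this replacement is at most $3\|p\|^4/B^2$, so a polynomially large $B$ suffices.

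*Item 3.* By linear programming, find $s\in[-1,1]^k$ with $\|\sum_is_iv_i-\hat\beta\|_\infty\le(k+1)\zeta$. The true signs are feasible. Output
$$\sum_i\Big[\frac{1+s_i}2\,\sigma(v_i^\top x)+\frac{1-s_i}2\,\sigma(-v_i^\top x)\Big]=\frac12\sum_i|v_i^\top x|+\frac12\sum_is_iv_i^\top x .$$

*Width $k$ and small loss.* Search for a feasible $s$ in $\{\pm1\}^k$ instead. If $\eta\le1/(2k)$, the Gram matrix $G$ of the $w_i$ satisfies $G\preceq I$ and $\mathrm{tr}(I-G)\le1/2$. Thus $G\succeq I/2$, and rounding the least squares solution of $\sum_is_iv_i=\hat\beta$ gives the true signs.

*Item 4.* Output $g(x)=\sum_i\sigma((v_i+\Delta)^\top x)$ with $\Delta=(\hat\beta-\sum_iv_i)/k$. Up to an $L^2$ error of $Ck\zeta$, we may assume $v_i=\pm w_i$ and $\hat\beta=\beta$. Condition 1 then gives $\|\Delta\|\le2/\sqrt k$. The linear parts of $g$ and $f$ agree, so
$$2(g-f)(x)=\int_0^1(\Delta^\top x)\sum_i\mathrm{sign}\big((v_i+t\Delta)^\top x\big)\,dt .\tag{6}$$
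The claim is immediate if $k$ is bounded or $\Delta=0$.

Otherwise fix $t$, let $y_i$ be the unit vector along $v_i+t\Delta$, and put $\alpha_i=\bar\Delta^\top y_i$ and $c_{il}=y_i^\top y_l$. For large $k$ we have $\sum_iy_iy_i^\top\preceq CI$ and $|c_{il}|\le1/2$ for $i\ne l$. Differentiating the identity $\langle\mathrm{sign}(y_i^\top x)\,\mathrm{sign}(y_l^\top x)\rangle=\frac2\pi\arcsin c_{il}$ with respect to the input variance along $\bar\Delta$ gives, for $i\neq l$,
$$\big\langle(\bar\Delta^\top x)^2\,\mathrm{sign}(y_i^\top x)\,\mathrm{sign}(y_l^\top x)\big\rangle=\frac2\pi\Big(\arcsin c_{il}+\frac{2\alpha_i\alpha_l-c_{il}(\alpha_i^2+\alpha_l^2)}{\sqrt{1-c_{il}^2}}\Big).$$
The left side therefore equals $\frac2\pi\big(c_{il}+2\alpha_i\alpha_l-c_{il}(\alpha_i^2+\alpha_l^2)\big)+O(c_{il}^2)$. This estimate holds trivially for $i=l$ as well. Its sum over $i,l$ is at most $Ck$, because
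$$\Big\|\sum_iy_i\Big\|^2\le Ck,\qquad\sum_i\alpha_i^2\le C,\qquad\sum_{i,l}c_{il}^2\le Ck .$$
The integrand in Equation (6) thus has mean square at most $Ck\|\Delta\|^2\le C$. ∎

## D A Hard Sign Problem

*Proof of Lemma 5.* Take the instance of Lemma 8 with $\lambda=\kappa^2/64$, and repeat every edge $N$ times. Give each vertex $a$ a vector of variables $p_a\in\mathbb R^q$, subject to the linear equations
$$\sum_{\ell}p_a(\ell)=1\ \text{ for every vertex }a,\qquad p_b(\ell')=\sum_{\ell:\,\pi_e(\ell)=\ell'}p_a(\ell)\ \text{ for every edge }e=(a,b)\text{ and label }\ell'.$$
There is one coordinate for each edge $e=(a,b)$ and each function $\chi:[q]\to\{\pm1\}$, namely
$$z_{e,\chi}=\sum_\ell\chi(\ell)\,p_a(\ell).$$
Let $\mathcal A$ be the set of all resulting vectors $z$.

If a labeling satisfies every edge, its indicator vectors solve the equations and give a point of $\{\pm1\}^k$. This proves item 2. Consequently, if $\mathcal A$ is empty or $\mathrm{dist}(0,\mathcal A)>\sqrt k$, the formula is unsatisfiable. In that case we output $\{0\}$ instead, which satisfies item 3 for any $\gamma<\kappa$. Item 1 now holds by construction.

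For item 3, set $\tau=\kappa/8$ and $\gamma=\kappa\tau2^{-q}/4$. Suppose $s\in[-1,1]^k$ has at least $\kappa k$ coordinates in $\{\pm1\}$, and $\|s-z\|_1\le\gamma k$ for some $z\in\mathcal A$. Call an edge $e$ *good* if

- $|s_{e,\chi}|=1$ for at least a fraction $\kappa/2$ of the functions $\chi$, and
- $\sum_\chi|s_{e,\chi}-z_{e,\chi}|\le\tau$.

The first property holds for at least a fraction $\kappa/2$ of the edges. By Markov's inequality, the second fails for at most a fraction $\kappa/4$. So at least a fraction $\kappa/4$ of the edges are good.

For a good edge $e=(a,b)$,
$$\|p_a\|_1=\max_\chi z_{e,\chi}\le1+\tau,\qquad\|p_a\|^2=2^{-q}\sum_\chi z_{e,\chi}^2\ge\frac\kappa2(1-\tau)^2 .$$
Hence $\|p_a\|_\infty\ge\kappa/4$. The entries of $p_a$ sum to one, so its negative entries have total magnitude at most $\tau/2=\kappa/16$. Its largest entry is therefore at least $\kappa/4$.

Label each left vertex $a$ by a label $\ell(a)$ that maximizes $p_a$. Label each right vertex $b$ at random, with probabilities proportional to $|p_b|$. On a good edge,
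$$p_b(\pi_e(\ell(a)))\ge\frac\kappa4-\frac\kappa{16}\ge\frac\kappa8,\qquad\|p_b\|_1\le\|p_a\|_1\le2 .$$
Each good edge is thus satisfied with probability at least $\kappa/16$. Some labeling satisfies at least a fraction $\kappa^2/64$ of all edges, so the formula is satisfiable. ∎

## E Reading Signs from a Student

We prove Proposition 6. Put $\eta=1/N$ and $\rho_l=\|v_l\|$. The constant $\epsilon_0$ is taken small enough for each step below. Since $P$ is a projector with $P_{ll}=\rho_l^2\ge1-\eta$,
$$(\bar v_l)_l=\rho_l,\qquad\sum_{i\ne l}(\bar v_l)_i^2\le\eta,\qquad\sum_{l\ne i}(\bar v_l)_i^2\le2\eta .\tag{7}$$
We also use that, for every $t\in\mathbb R^k$,
$$\mathrm{dist}_1(t,\mathcal A)\le\sqrt k\,\|Pt-\beta\| .\tag{8}$$
The odd part of $f$ is linear, so $T_1(f)=\beta/2$ and $T_3(f)=T_5(f)=0$. For even $m\geq2$, we have $T_m(f)=h_m(0)\sum_l\rho_l\bar v_l^{\otimes m}$.

### E.1 Positive Students

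Define the positive measures $\mu=\sum_ja_j\delta_{u_j}$ and $\nu=\sum_l\rho_l\delta_{\bar v_l}$ on the unit sphere. We write $y$ for the integration variable and $y_i$ for its coordinates. Equations (1) and (2) give
$$\Big\|\int y\,d\mu-\beta\Big\|\le2\epsilon,\qquad\Big\|\int y^{\otimes m}\,d(\mu-\nu)\Big\|\le C\epsilon\quad(m=2,4).\tag{9}$$
Taking the trace for $m=2$ shows that $\mu$ has mass at most $Ck$.

*Part 1: the combined tilt is small.* Define $t\in\mathbb R^k$ by $t_i=\int y_i^3\,d\mu$. For a unit vector $\omega$ with $P\omega=\omega$, consider the following function on the sphere:
$$F(y)=\sum_iy_i^2(\omega^\top y-\omega_iy_i)^2=(\omega^\top y)^2-2(\omega^\top y)\sum_i\omega_iy_i^3+\sum_i\omega_i^2y_i^4 .$$
The three terms have degrees $2,4,4$ and coefficient tensors of norm at most $1,2,1$. Equation (9) therefore gives $\int F\,d\mu\le\int F\,d\nu+C\epsilon$.

Since $\omega^\top\bar v_l=\omega_l/\rho_l$, Equation (7) gives
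$$F(\bar v_l)\le\omega_l^2(1-\rho_l^2)^2+\sum_{i\ne l}(\bar v_l)_i^2\Big(\frac{2\omega_l^2}{\rho_l^2}+2\omega_i^2\Big).$$
Summing over $l$ and using Equation (7) again yields $\int F\,d\nu\le C\eta$.

The numbers $y_i^2$ sum to one, so Jensen's inequality gives $(\omega^\top y-\sum_i\omega_iy_i^3)^2\le F(y)$. By Cauchy–Schwarz,
$$\Big(\omega^\top\Big(\int y\,d\mu-t\Big)\Big)^2\le Ck\int F\,d\mu\le Ck(\epsilon+\eta).$$
This holds for every unit $\omega$ in the range of $P$. Equations (8) and (9), with $P\beta=\beta$, now give
$$\mathrm{dist}_1(t,\mathcal A)\le Ck\sqrt{\epsilon+\eta}.\tag{10}$$

*Part 2: rounding.* Let $D(y)=\|y\|^2-\sum_iy_i^4$ and $m_i=\int y_i^4\,d\mu$. By Equation (7), $\int D\,d\nu\le2\eta k$ and $|\int y_i^4\,d\nu-1|\le C\eta$. Equation (9) then gives
$$\int D\,d\mu+\sum_i|m_i-1|\le C(\epsilon\sqrt k+\eta k).\tag{11}$$

Suppose a unit vector $y$ is assigned to coordinate $i$. Then $1-y_i^2\le D(y)$. It follows that the vector $(y_l^3)_l$ is within $\ell_1$ distance $3D(y)$ of $\mathrm{sign}(y_i)e_i$, and $(y_l^4)_l$ is within $\ell_1$ distance $3D(y)$ of $e_i$. Summing over the neurons assigned to $i$, define
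$$\tilde m_i=\sum_{j\to i}a_j,\qquad\tilde t_i=\sum_{j\to i}a_j\,\mathrm{sign}((u_j)_i).$$
Then $\|t-\tilde t\|_1$ and $\|m-\tilde m\|_1$ are both at most $3\int D\,d\mu$.

Set $s_i=\tilde t_i/\tilde m_i$, or $s_i=1$ if no neuron is assigned to $i$. This vector is consistent with $g$, and $|s_i-\tilde t_i|\le|1-\tilde m_i|$. Equation (11) gives $\|s-t\|_1\le C(\epsilon+\eta)k$. Together with Equation (10), this proves the proposition for positive students.

### E.2 Identifying the Neurons

When output weights can be negative, neurons can cancel. We use a rank argument in place of positivity. Let $T=\sum_l\rho_l\bar v_l^{\otimes4}$.

**Lemma 11.** *Let $u_0,\dots,u_n$ be unit vectors with $n\le k$. Let $c_1,\dots,c_n$ be real and $c_0\ge0$. Suppose*
$$\Big\|\sum_{j=1}^nc_ju_j^{\otimes4}-c_0u_0^{\otimes4}-T\Big\|\le C\epsilon .$$
*Then $n=k$. After relabeling $u_1,\dots,u_k$, there are signs $s_j$ such that the vectors $y_j=s_ju_j$ satisfy the hypothesis of Lemma 10, and*
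$$\sum_{j=1}^k\|y_j-\bar v_j\|^2\le C\epsilon,\qquad\Big\|\sum_{j=1}^k(c_j-\rho_j)y_j^{\otimes4}-c_0u_0^{\otimes4}\Big\|\le C\sqrt\epsilon .\tag{12}$$

*Proof.* View fourth-order tensors as $k^2\times k^2$ matrices. Let $V$ have columns $\bar v_l^{\otimes2}$, and let $U$ have columns $u_j^{\otimes2}$ for $j\ge1$. Let $\Pi_V,\Pi_U$ project onto their ranges. The $\bar v_l$ satisfy the hypothesis of Lemma 10, so $T=V\,\mathrm{diag}(\rho)\,V^\top\succeq\Pi_V/2$. The assumption gives
$$\|(I-\Pi_U)(T+c_0u_0^{\otimes4})\|\le C\epsilon .$$

Multiply on the right by $I-\Pi_U$ and use $c_0u_0^{\otimes4}\succeq0$. This yields $\|(I-\Pi_U)\Pi_V\|_{\rm op}^2\le C\epsilon$. Multiplying instead by the pseudoinverse of $T$ shows that $(I-\Pi_U)\Pi_V$ is within Frobenius distance $C\epsilon$ of a matrix of rank at most one. The two bounds together give $\|(I-\Pi_U)\Pi_V\|^2\le C\epsilon<1$.

Hence $U$ has rank $k$, so $n=k$ and its columns are independent. The two projectors have equal rank, and therefore
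$$\|(I-\Pi_V)\Pi_U\|=\|(I-\Pi_U)\Pi_V\|\le C\sqrt\epsilon .\tag{13}$$

By Equation (13) and item 3 of Lemma 10, each $u_j$ with $j\ge1$ is within $C\sqrt\epsilon$ of some $\pm\bar v_i$. Suppose two of them shared an index $i$. The difference $X$ of their tensor squares would be a nonzero element of the range of $U$. Equation (13) would place it within $C\sqrt\epsilon\|X\|$ of the range of $V$, contradicting item 2 of Lemma 10. We may thus relabel so that $y_j=s_ju_j$ is close to $\bar v_j$.

Let $R^2=\sum_j\|y_j-\bar v_j\|^2$. Then $\|U-V\|\le2R$ and $\|U\|_{\rm op}\le2+2R$. Item 3 of Lemma 10 and Equation (13) give
$$R\le C\|(I-\Pi_V)U\|\le C\sqrt\epsilon\,(2+2R),$$
so $R\le C\sqrt\epsilon$. Consequently $\sum_jy_jy_j^\top\preceq((1-\eta)^{-1/2}+R)^2I\preceq(1+\xi)I$. Finally,
$$\|U\,\mathrm{diag}(\rho)\,U^\top-T\|\le(\|U\|_{\rm op}+\|V\|_{\rm op})\|U-V\|\le C\sqrt\epsilon,$$
which gives the second bound in Equation (12). ∎

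By Equations (7) and (12),
$$\|y_j-e_j\|\le C\sqrt{\epsilon+\eta},\qquad\Big\|\sum_j\rho_ju_j-Ps\Big\|\le\sum_j\|y_j-\bar v_j\|\le C\sqrt{\epsilon k},\tag{14}$$
where $j$ ranges over $1,\dots,k$. In particular, neuron $j$ is assigned to coordinate $j$ with sign $s_j$. The vector $s$ is therefore consistent with the student in both remaining cases.

### E.3 General Students of Width at Most $k$

By Equations (1) and (2), Lemma 11 applies with $c_0=0$ and $c_j=a_jh_4(b_j)/h_4(0)$. Equation (12) and item 1 of Lemma 10 give $\sum_j(c_j-\rho_j)^2\le C\epsilon$. In particular, $1/2\le c_j\le2$.

Since $T_3(f)=T_5(f)=0$, item 1 of Lemma 10 also gives
$$\sum_j(a_jh_3(b_j))^2+\sum_j(a_jh_5(b_j))^2\le C\epsilon^2 .$$
The identity $b\,h_4(b)=-h_5(b)-2h_3(b)$ yields $\sum_jb_j^2c_j^2\le C\epsilon^2$. Hence the hidden biases satisfy $\sum_{j\ge1}b_j^2\le C\epsilon^2$.

It follows that $2a_jh_1(b_j)=c_j+O(|b_j|)$, and so $\sum_j(2a_jh_1(b_j)-\rho_j)^2\le C\epsilon$. By Equation (14) and Cauchy–Schwarz,
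$$\|2T_1(g)-Ps\|\le C\sqrt{\epsilon k}.$$
Equation (1) gives $\|2T_1(g)-\beta\|\le2\epsilon$. By Equation (8), $\mathrm{dist}_1(s,\mathcal A)\le Ck\sqrt\epsilon$.

### E.4 Bias-Free Students of Width $k+1$

Index the neurons by $0,\dots,k$. The matrix $\sum_ja_ju_j^{\otimes4}$ is within $C\epsilon$ of $T\succeq\Pi_V/2$, so it has at least $k$ positive eigenvalues. At least $k$ of the $a_j$ are therefore positive. If all are positive, Appendix E.1 applies. Otherwise we may assume $a_0=-c_0<0$, and Lemma 11 applies with $c_j=a_j$ for $j\ge1$.

Apply item 3 of Lemma 10 to the vectors $y_j$, with $m=4$. Together with Equation (12), it gives an index $i$ and a sign $s_0$ such that
$$c_0\|u_0-s_0y_i\|\le C\sqrt\epsilon .$$
We may therefore replace $u_0^{\otimes4}$ by $y_i^{\otimes4}$ in Equation (12). Item 1 of Lemma 10 then gives $\sum_{j\ne0,i}(a_j-\rho_j)^2\le C\epsilon$.

We also have $\|\sum_{j=0}^ka_ju_j-\beta\|\le2\epsilon$. Combining these bounds with Equation (14), there is a real number $L$ such that
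$$\|\beta-Ps-Ly_i\|\le C\sqrt{\epsilon k}.$$
Item 1 of Lemma 5 gives $\|\beta\|\le\sqrt k$, and $\|Ps\|\le\sqrt k$. Hence $|L|\le C\sqrt k$. Using Equation (14) once more,
$$\beta=Ps+Le_i+z,\qquad\|z\|\le C\sqrt{k(\epsilon+\eta)} .$$
Applying $P$ shows that $s+Le_i+z\in\mathcal A$. Therefore
$$\mathrm{dist}_1(s,\mathcal A)\le|L|+\sqrt k\,\|z\|\le Ck\sqrt{\epsilon+\eta},$$
where we used $k\ge N=1/\eta$. This completes the proof of Proposition 6. ∎
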